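# The Price of Data Adaptivity in Private Stream Release: A Sixth-Root Law for Stable Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensor streams are often stable for long periods, and a private algorithm that notices this can report them with much lower error. PeGaSus (Chen et al., CCS 2017) pays for noticing by taking privacy budget away from its noisy counts, which makes those counts worse on every stream. We determine how much of this payment is necessary.

We consider real-time algorithms under event-level pure $\epsilon$-differential privacy, with $\epsilon\le1$. Their noisy counts must have expected absolute error within a factor $1+\gamma$ of the geometric mechanism, at every step of every stream. For $\epsilon^2\le\gamma\le1$, we prove that the optimal worst-case total error of their smoothed estimates on constant streams is
$$\Theta\big((\gamma^{-1/6}+\log(1/\epsilon))/\epsilon\big).$$
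Splitting the budget as PeGaSus does forces error $\Omega(1/(\epsilon\max\{\gamma,\epsilon\}))$. We also find the optimum for smaller $\gamma$, and give bounds that match up to logarithmic factors for long enough streams with $k$ constant groups.

## 1 INTRODUCTION

A stream of counts from a sensor usually has several consumers. Some want every count, with a guarantee that holds however the stream behaves. Others want a smoothed estimate that is far more accurate when the stream is stable.

The PeGaSus algorithm of Chen, Machanavajjhala, Hay and Miklau [4] can serve both. Its *Perturber* adds noise to each count, its *Grouper* looks for stable regions, and its *Smoother* combines their outputs. The first two modules divide the privacy budget as $\epsilon=\epsilon_p+\epsilon_g$. The experiments in [4] use $\epsilon_g=0.2\epsilon$, so every noisy count has 25% more error than it would have with no *Grouper*.

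This loss looks unavoidable. The geometric mechanism, which is optimal for one count, meets every privacy constraint with equality. It leaves nothing for a second module, and under sequential composition a fraction $\eta$ of the budget costs a factor of at least $1+\eta$ in error.

In this paper we show that on stable streams the benefit of such a fraction costs only $1+\Theta(\eta^6)$, as long as $\eta^3\ge\epsilon$. Our contributions are as follows. All of them concern pure privacy with $\epsilon\le1$ and expected absolute error.

- We design a *Perturber* that hands a random sample of the well-predicted counts to a second module, which may spend the entire budget on them.
- We prove a rigidity lemma. Any algorithm that is nearly as accurate as the geometric mechanism must respond to a small shift in a large count almost exactly as that mechanism does.
- We deduce the optimal error on constant streams, up to constant factors, for every overhead $\gamma\in[0,1]$ (Theorem 2.2). For example, if the noisy counts must be as accurate as the Laplace Mechanism run with the *whole* budget, the optimum is $\Theta(\epsilon^{-4/3})$.
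- We extend both bounds to streams with $k$ unknown groups, losing logarithmic factors in the upper bound.

Section 2 defines the problem and states the main theorem. Section 3 presents the algorithm, and Section 4 extends it to many groups. Section 5 proves the lower bounds. Section 6 discusses related work and Section 7 concludes.

## 2 PRELIMINARIES

### 2.1 Stream model and privacy

A stream is a sequence $C=c_1,c_2,\dots$ of nonnegative integers. Two prefixes are *neighbors* if they differ by one in a single count. An algorithm is $\epsilon$-*differentially private* [5, 6] if, on neighboring prefixes, the probabilities of any set of outputs differ by a factor of at most $e^\epsilon$. It is *real-time* if its output at time $t$ depends only on $c_1,\dots,c_t$ and its own randomness.

Throughout, $0<\epsilon\le1$ and
$$q=e^{-\epsilon},\qquad \kappa=\frac{1-q}{1+q},\qquad a=\frac1{\sinh\epsilon}.$$
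The *geometric mechanism* adds noise $Z\sim Geo(\epsilon)$, where $\Pr[Z=z]=\kappa q^{|z|}$ for $z\in\mathbb Z$. It is optimal for a single count [11, 12]. We have $\mathbb E|Z|=a\le1/\epsilon$, $\kappa\le\epsilon/2$ and $\kappa/a=\cosh\epsilon-1\le\epsilon^2$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

We use two standard facts about the total variation distance (TV) between output distributions.

- *Group privacy:* prefixes at $L_1$ distance $D$ give $TV\le1-e^{-\epsilon D}\le\epsilon D$.
- *Two-point bound:* if two prefixes differ by $\delta$ at time $t$ and give $TV\le1-1/e$, then the expected errors of any estimate of $c_t$ on them sum to at least $\delta/e$.

### 2.2 Raw counts and overhead

At each time an algorithm publishes a *raw count* $\tilde c_t$, a *smoothed estimate* $\hat c_t$, and possibly other values.

*Definition 2.1 (Overhead).* An algorithm has *overhead* $\gamma$ if $\mathbb E|\tilde c_t-c_t|\le(1+\gamma)a$ for every stream and every $t$.

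We first measure smoothing on one perfectly stable group:
$$Err=\sup_{\mu}\ \mathbb E\sum_{t=1}^\infty|\hat c_t-\mu|\qquad\text{on the stream }\mu,\mu,\mu,\dots$$
Define $g\ge0$ and $\eta$ by
$$g(g+\epsilon)=\gamma,\qquad \eta=\max\{g^{1/3},\epsilon\}.$$

**Theorem 2.2.** *Let $0\le\gamma\le1$. Among real-time $\epsilon$-differentially private algorithms with overhead $\gamma$, the optimal value of $Err$ is*
$$\Theta\Big(\frac1\epsilon\Big(\frac1\eta+\log\frac1\epsilon\Big)\Big).$$

The upper bound is Theorem 3.6 and the lower bound is Theorem 5.5. Since $g=\Theta(\min\{\sqrt\gamma,\gamma/\epsilon\})$, there are three regimes.

| Overhead | Order of $1/\eta$ |
|---|---|
| $\epsilon^2\le\gamma\le1$ | $\gamma^{-1/6}$ |
| $\epsilon^4\le\gamma\le\epsilon^2$ | $(\epsilon/\gamma)^{1/3}$ |
| $0\le\gamma\le\epsilon^4$ | $1/\epsilon$ |

*Example 2.3.* The Laplace Mechanism with budget $\epsilon$ has error $1/\epsilon=(1+\Theta(\epsilon^2))a$. Matching it therefore allows $\gamma=\Theta(\epsilon^2)$, and the optimum is $Err=\Theta(\epsilon^{-4/3})$. Matching the geometric mechanism exactly gives $Err=\Theta(\epsilon^{-2})$.

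### 2.3 The cost of splitting the budget

The following bound covers every choice of *Grouper* and *Smoother* in PeGaSus.

**Theorem 2.4.** *Suppose the raw counts are formed by adding independent Laplace or geometric noise with budget $\epsilon_p$. Suppose the smoothed estimates are computed in real time from these counts and from an independently run $\epsilon_g$-differentially private module, where $\epsilon_p+\epsilon_g=\epsilon$. If the overhead is $\gamma\le1$, then $Err=\Omega(1/(\epsilon\zeta))$, where $\zeta=\max\{\gamma,\epsilon\}$.*

*Proof.* The raw error is at least $1/\sinh\epsilon_p\ge a\epsilon/\epsilon_p$, so $\epsilon_g\le\gamma\epsilon$. Compare constant prefixes of length $n$ whose levels differ by $\delta$.

If $\zeta\le1/4$, take $n=\lfloor1/(16\zeta^2)\rfloor$ and $\delta=\lfloor\zeta/\epsilon\rfloor$. Each raw count contributes KL divergence at most $2\zeta^2$. Pinsker's inequality and group privacy give $TV\le\zeta\sqrt n+\epsilon_gn\delta\le1/2$. If $\zeta>1/4$, take $n=1$ and $\delta=\lfloor1/\epsilon\rfloor$. In both cases the two-point bound gives $Err=\Omega(n\delta)=\Omega(1/(\epsilon\zeta))$. □

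## 3 BANDED STREAM RELEASE

Our algorithm also has three modules.

- ***Perturber*:** places a band around a public prediction of the count, and releases a noisy count together with a flag. A flagged output is equally likely for all counts in the band.
- ***Refiner*:** takes the place of the *Grouper*. It releases noisy sums of the positions of the flagged counts within their bands.
- ***Smoother*:** post-processes these outputs and chooses later bands.

Write $clip_r(x)=\max\{-r,\min\{r,x\}\}$.

**Algorithm 1** Banded Stream Release

**Input:** $C$, $\epsilon$, and a fixed family $\mathcal I$ of intervals in which each time lies in at most $h$ members

At each time $t$:

1. Choose integers $(m_t,r_t,R_t)$ from the output published so far.
2. Release $(y_t,f_t,\tilde c_t)\leftarrow Perturber(c_t;m_t,r_t,R_t)$.
3. Set $v_t\leftarrow f_t\cdot clip_{r_t}(c_t-m_t)$ and keep it secret.
4. For each $I\in\mathcal I$ ending at $t$, release $\sum_{i\in I}v_i+Geo(\epsilon/h)$.
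5. Release $\hat c_t$, computed from the published output.

### 3.1 Design of the *Perturber*

The parameters are a center $m$, a half-width $r$ and a reach $R$, with $1\le r\le R\le1/(4\epsilon)$. We describe the case $m=0$. In general, subtract $m$ from the input and add it back to $y$ and $\tilde c$.

Let $\bar x=x-clip_r(x)$ and $\rho=1-q^R$. Then $0.88\,\epsilon R\le\rho\le\epsilon R\le1/4$. On input $c\in\mathbb Z$, the *Perturber* draws $(y,f)\in\mathbb Z\times\{0,1\}$ with probabilities
$$P(y,0\mid c)=\alpha_0(y)\,\kappa q^{|y-c|},\qquad P(y,1\mid c)=\alpha_1(y)\,\kappa q^{|\bar y-\bar c|},\tag{1}$$
where
$$(\alpha_0(y),\alpha_1(y))=\begin{cases}(1-\rho,\ 0)&|y|<r,\\ (1-\rho,\ \rho/2)&|y|=r,\\ (0,\ 1)&r<|y|\le r+R,\\ (1,\ 0)&|y|>r+R.\end{cases}$$

Let $b_0=16\epsilon^2R^2r$, which is at most $r$. Round $b_0$ randomly to an adjacent integer $b$ with mean $b_0$. The raw count $\tilde c$ is obtained by moving $y$ toward the band $[-r,r]$ by $\min\{b,|\bar y|\}$.

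We also allow *plain* steps, in which $\tilde c=y=c+Z$ and $f=0$.

**Lemma 3.1.** *Formula (1) defines a probability distribution with the following properties.*

*(a) $\Pr[f=1]=\rho$ if $|c|\le r$. For all $c$, $\rho q^{|\bar c|}\le\Pr[f=1]\le2\rho$.*

*(b) For every integer $j\ge1$, both $\Pr[y\ge c+j]$ and $\Pr[y\le c-j]$ are at most*
$$\min\Big\{\tfrac12-\tfrac18\min\{1,\epsilon j\},\ 2q^j\Big\}.$$

*Part (b) also holds for plain steps.*

*Proof.* Suppose $|c|\le r$. The flagged outputs have total mass $\rho\kappa+2\kappa\sum_{j=1}^Rq^j=\rho$. The unflagged part is $1-\rho$ times the law of the following variable: draw $c+Z$, and push it outward by $R$ if it lies outside the band. Hence the total mass is 1.

Suppose $c\ge r$. Each $y>r$ has its geometric probability $\kappa q^{|y-c|}$. Each output with $y\le r$ has $q^{c-r}$ times the probability it has on input $r$. These outputs therefore have total mass $q^{c-r}/(1+q)=\Pr[c+Z\le r]$, and the total is again 1. The case $c\le-r$ is symmetric.

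The lower bound in (a) is immediate from (1). The upper bound holds because $\kappa\sum_y\alpha_1(y)=\kappa(2R+\rho)\le2\rho$.

For (b), the descriptions above give $\Pr[y>c]\le\rho/2+(1-\rho)q/(1+q)$ for every $c$. Also, by (1),
$$(1-\rho)\kappa q^{|z-c|}\le\Pr[y=z]\le\kappa q^{|z-c|-2r}.$$
The right inequality gives the bound $2q^j$. Subtracting the left inequality for $c<z<c+j$ gives
$$\Pr[y\ge c+j]\le\frac\rho2+(1-\rho)\frac{q^j}{1+q}\le\frac12-\frac38(1-q^{j/2}),$$
which implies the other bound. The lower tail is symmetric. For plain steps the same calculation applies with $\rho=r=0$. □

**Theorem 3.2.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* The values $\tilde c_t$ and $\hat c_t$ are post-processing. Fix the rest of the transcript up to some time. This fixes all parameters and flags. The probability of the transcript is a product of one factor for each pair $(y_t,f_t)$ and one factor for each noisy sum.

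Change $c_t$ by one. If $f_t=0$, then $v_t=0$ on both inputs. Only the factor of $(y_t,f_t)$ changes, by at most $e^\epsilon$.

If $f_t=1$, exactly one of $\overline{c_t-m_t}$ and $clip_{r_t}(c_t-m_t)$ changes, and it changes by one. In the first case only the factor of $(y_t,f_t)$ changes, by at most $e^\epsilon$. In the second case that factor is unchanged, and at most $h$ noisy sums each contribute at most $e^{\epsilon/h}$. □

The next theorem explains the exponent. Take $r$ and $R$ of order $\eta/\epsilon$. Flagging raises the error by a relative amount $O(\eta^3)$, but only for counts near the band. The shift by $b$ removes this excess, and its cost for distant counts is of second order.

**Theorem 3.3.** *If $16\epsilon^3rR^2\le g$, then $\mathbb E|\tilde c-c|\le(1+\gamma)a$ for every $c$.*

*Proof.* By symmetry assume $c\ge0$. Let $X(c)=\mathbb E|y-c|-a$.

Suppose first that $c\le r$. The flagged outputs are symmetric about 0 and have $|y|\ge r$. Their contribution to $\mathbb E|y-c|$ is therefore
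$$\rho r+2\kappa\sum_{j=1}^Rjq^j=\rho r+\rho a-(1-\rho)R\frac{2q}{1+q}.$$
The unflagged outputs contribute $(1-\rho)(a+R\Pr[|c+Z|>r])$, and
$$\Pr[|c+Z|>r]=\frac q{1+q}(q^{r-c}+q^{r+c})\le\frac q{1+q}(1+q^{2r}).$$
Using $\rho\le\epsilon R$ and $1-q^{2r}\ge2\epsilon rq^{2r}$, we obtain
$$X(c)\le\rho r-(1-\rho)R\frac{q(1-q^{2r})}{1+q}\le\epsilon Rr\,(1-q^{R+2r+1})\le4\epsilon^2R^2r=\frac{b_0}4.$$
The shift makes no output worse, and it gains $b$ when $y\ge r+b$. For $b\ge1$, comparison with the input $r$ shows that this event has probability at least $q^{r+b}/(1+q)\ge1/4$. Hence $\mathbb E|\tilde c-c|\le a$.

Now suppose $c>r$. The description in Lemma 3.1 gives $X(c)=q^{c-r}X(r)\le q^{c-r}b_0/4$. The shift does not hurt outputs with $y\le r$. For $y>r$ we have $|\tilde c-c|\le|y-b-c|$. So, given $b$, the shift changes the expected error by at most
$$\sum_{y>r}\kappa q^{|y-c|}\big(|y-b-c|-|y-c|\big)=\mathbb E|Z-b|-a-b\,\frac{q^{c-r}}{1+q}.$$
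Here $\mathbb E|Z-b|-a=\sum_{j=0}^{b-1}\Pr[|Z|\le j]\le\kappa b^2$. After averaging over $b$, the negative term outweighs $X(c)$. Since $\epsilon b_0\le g$,
$$\mathbb E|\tilde c-c|\le a+\kappa b_0(b_0+1)\le a\big(1+g(g+\epsilon)\big).\qquad\square$$

The theorem holds for every center. It therefore applies conditionally on the past, and the overhead is $\gamma$ however poor the predictions are.

*Example 3.4.* Let $\epsilon=0.01$ and $r=R=10$. A count within 10 of its prediction is flagged with probability about 9.5%, and the *Refiner* then has the full budget for it. Theorem 3.3 applies with $g=0.016$, so the overhead is below 0.05%. Giving 9.5% of the budget to a separate module has overhead above 10%.

### 3.2 Design of the *Smoother*

Let $\nu=g^{1/3}/4$, so that $\max\{\nu,\epsilon\}=\Theta(\eta)$. Divide time into phases of lengths $n=1,2,4,\dots$. The family $\mathcal I$ consists of the phases, so $h=1$. Each phase ends with an estimate $\hat\mu$, which is released throughout the next phase. In the first phase we release $y_1$.

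**Plain phases.** If $\nu<\epsilon$ or $n<\nu^{-2}$, all steps of the phase are plain. Its estimate is the lower median of its values $y_t$.

**Banded phases.** In every other phase, the center $m$ is the lower median of the values $y_t$ in the preceding phase. We set
$$w=\nu^2n,\qquad s=\min\Big\{w^{1/8},\ \sqrt{\nu/\epsilon},\ \frac1{4\nu}\Big\},\qquad r=\Big\lfloor\frac\nu{\epsilon s^2}\Big\rfloor,\qquad R=\Big\lfloor\frac{\nu s}\epsilon\Big\rfloor.$$
Then $s\ge1$, $1\le r\le R\le1/(4\epsilon)$ and $16\epsilon^3rR^2\le16\nu^3\le g$. Let $N$ be the number of flags in the phase and let $V$ be its noisy sum. The estimate is $\hat\mu=m+clip_r(\lfloor V/N+1/2\rfloor)$, or $m$ if $N=0$.

### 3.3 Error analysis

**Lemma 3.5.** *Let $M$ be the lower median of $n$ independent values $y$, drawn with the same input $\mu$ and the same parameters. For every integer $1\le j_0\le1/\epsilon$,*
$$\mathbb E\big[|M-\mu|\,\mathbf 1\{|M-\mu|\ge j_0\}\big]=O\Big(\frac1{\epsilon\sqrt n}\Big)e^{-n\epsilon^2j_0^2/1600}.$$

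*Proof.* For $p\le1/2$, a binomial variable with parameters $(n,p)$ reaches $n/2$ with probability at most $(4p(1-p))^{n/2}$. Use the first bound of Lemma 3.1(b) when $\epsilon j\le5$, and the second otherwise. This gives
$$\Pr[|M-\mu|\ge j]\le2\exp\big(-n\min\{\epsilon^2j^2,\epsilon j\}/800\big).$$
The expectation is at most $j_0\Pr[|M-\mu|\ge j_0]+\sum_{j\ge j_0}\Pr[|M-\mu|\ge j]$. Half of each exponent supplies the stated exponential factor. With the other half, the terms sum to $O(1/(\epsilon\sqrt n))$. □

**Theorem 3.6.** *For $0\le\gamma\le1$, the algorithm of Section 3.2 is real-time and $\epsilon$-differentially private, has overhead $\gamma$, and has $Err=O((1/\eta+\log(1/\epsilon))/\epsilon)$.*

*Proof.* Privacy and overhead follow from Theorems 3.2 and 3.3. The first step costs $a$. The estimate of a phase of length $n$ costs $2n\,\mathbb E|\hat\mu-\mu|$. All sums over $n$ below run over powers of two.

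By Lemma 3.5 with $j_0=1$, a plain phase costs $O(\sqrt n/\epsilon)e^{-\Omega(n\epsilon^2)}$. These costs total $O(1/(\epsilon\nu))$ if $\nu\ge\epsilon$, and $O(1/\epsilon^2)$ otherwise. In both cases this is $O(1/(\epsilon\eta))$.

In a banded phase, $n\epsilon^2r^2\ge\sqrt w/4$ and $\rho\ge\nu s/4$. We split its cost into three parts.

*The band misses $\mu$.* Then $|\hat\mu-\mu|\le2|m-\mu|$. Lemma 3.5, applied to the preceding phase given its parameters, bounds the cost by $O(\sqrt w/(\epsilon\nu))e^{-\Omega(\sqrt w)}$. The sum over phases is $O(1/(\epsilon\nu))$.

*The band contains $\mu$ and $N<n\rho/2$.* When the band contains $\mu$, $N$ is binomial with parameters $(n,\rho)$. So this case has probability at most $e^{-n\rho/8}\le e^{-n\nu/32}$. The error is at most $2r\le2\nu/\epsilon$, and the costs sum to $O(1/\epsilon)$.

*The band contains $\mu$ and $N\ge n\rho/2$.* Here $V=N(\mu-m)+Z$. An error of at least $j\ge1$ requires $|Z|\ge jN/2$. The cost is therefore at most
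$$2n\sum_{j\ge1}2q^{jn\rho/4}\le\frac{16}{\epsilon\rho}e^{-\epsilon n\rho/8}\le\frac{64}{\epsilon\nu}\Big(w^{-1/8}+\sqrt{\epsilon/\nu}+4\nu\Big)e^{-\epsilon\nu n/32}.$$
The first term sums to $O(1/(\epsilon\nu))$. Since $\sum_{n\ge\nu^{-2}}e^{-\epsilon\nu n/32}=O(\log(2\nu/\epsilon))$, the second sums to $O(1/(\epsilon\nu))$ and the third to $O(\log(1/\epsilon)/\epsilon)$. □

## 4 SUPPORT FOR MANY GROUPS

Following [4], the *deviation* of a group is the $L_1$ distance of its counts from their average. Call a stream of length $T$ $(k,\theta)$-*stable* if it can be cut into at most $k$ intervals, each of deviation at most $\theta$. We keep the same *Perturber* and change the other two modules.

Let $L=\lceil\log_2T\rceil+1$ and let $K$ be a sufficiently large constant. The family $\mathcal I$ consists of the dyadic intervals, with $h=L$. This is the binary tree mechanism [3, 6]. At time $t$, for any interval $I\subseteq[1,t]$, adding at most $2L$ released sums gives an estimate $V_I$ of $\sum_{i\in I}v_i$.

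Set $r=R=\max\{1,\lfloor\nu/\epsilon\rfloor\}=\Theta(\eta/\epsilon)$. If $\nu\ge\epsilon$, then Theorem 3.3 applies and $\rho=\Theta(\eta)$. If $\nu<\epsilon$, we make all steps plain and omit test (T2) below, together with events (E2), (E4) and (E5) in the proof.

An integer $\mu$ *fits* an interval $I$ if it passes two tests.

- **(T1)** At most $|I|/2+\epsilon\theta+K\sqrt{|I|L}$ of the values $y_i$, $i\in I$, lie above $\mu$. The same bound holds for those below $\mu$.
- **(T2)** $\big|\sum_{i\in I}f_i\,clip_r(\mu-m_i)-V_I\big|\le\Delta$, where $\Delta=4\rho\theta+KL^2/\epsilon$.

At time $t$ the *Smoother* finds the longest suffix of $[1,t]$, possibly empty, such that one integer fits all its subintervals. Let $\mu_t$ be such an integer. The *Smoother* releases the point of $[y_t-KL/\epsilon,\ y_t+KL/\epsilon]$ nearest to $\mu_t$. The centers are $m_1=0$ and $m_{t+1}=\mu_t$.

**Theorem 4.1.** *Given $T\ge2$, $\theta\ge0$ and $0\le\gamma\le1$, this algorithm is real-time and $\epsilon$-differentially private, and has overhead $\gamma$. For every $k$ and every $(k,\theta)$-stable stream of length $T$,*
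$$\mathbb E\sum_{t=1}^T|\hat c_t-c_t|=O\Big(k\log T\Big(\theta+\frac{\log^2T}{\epsilon\eta}\Big)\Big).$$

*Proof.* Privacy and overhead follow as before. Each group $G$ has an integer median $\mu^*$ with $\sum_{i\in G}|c_i-\mu^*|\le\theta$. Put $\ell_n=17K(\theta/n+\sqrt{L/n}/\epsilon)$. With probability at least $1-T^{-2}$, the following hold for all groups $G$ and all intervals $I\subseteq G$.

- **(E1)** $|y_i-c_i|\le KL/\epsilon$ for all $i$.
- **(E2)** $|V_I-\sum_{i\in I}v_i|\le KL^2/(2\epsilon)$.
- **(E3)** For $j\in\{1,\lceil\ell_{|I|}\rceil\}$, the number of $i\in I$ with $y_i\ge\mu^*+j$ is at most $|I|(\frac12-\frac18\min\{1,\epsilon j\})+\epsilon\theta+K\sqrt{|I|L}$. The same holds for $y_i\le\mu^*-j$.
- **(E4)** $\sum_{i\in G}f_i\,|clip_r(c_i-m_i)-clip_r(\mu^*-m_i)|\le4\rho\theta+KL/(2\epsilon)$.
- **(E5)** $\sum_{i\in I}f_i\ge\frac12\sum_{i\in I}\Pr[f_i=1\mid\text{past}]-KL$.

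Indeed, (E1) follows from Lemma 3.1(b), and (E2) is a Chernoff bound for at most $2L$ independent $Geo(\epsilon/L)$ variables. For (E3), replacing $c_i$ by $\mu^*$ changes a conditional probability by at most $\epsilon|c_i-\mu^*|$. Now apply Lemma 3.1(b) and Azuma's inequality.

For (E4) and (E5), recall that adapted variables $X_i\in[0,1]$ with conditional means $p_i$ satisfy $\frac12\sum p_i-x\le\sum X_i\le2\sum p_i+x$, except with probability $2e^{-x}$. The terms in (E4) are at most $2r\le1/(2\epsilon)$, and their conditional means total at most $2\rho\theta$ by Lemma 3.1(a). A union bound over $O(T^2)$ events gives the claimed probability.

Assume these events. By (E2), (E3) and (E4), $\mu^*$ fits every subinterval of $G$. So if $t$ is the $n$-th step of $G$, then $\mu_t$ fits every subinterval of the first $n$ steps of $G$. By (E1),
$$|\hat c_t-c_t|\le\min\{2KL/\epsilon,\ |\mu_t-\mu^*|+|c_t-\mu^*|\}.$$
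The terms $|c_t-\mu^*|$ total at most $\theta$. We bound the rest in three ranges of $n$.

*Early steps.* There are $O(L+\epsilon\theta)$ steps with $\epsilon\ell_n>1$. They cost $O(L^2/\epsilon+L\theta)$.

*Middle steps.* If $\epsilon\ell_n\le1$, then $|\mu_t-\mu^*|<\ell_n$. Otherwise (E3) would put at least $n/2+n\epsilon\ell_n/8-\epsilon\theta-K\sqrt{nL}$ values strictly on one side of $\mu_t$, contradicting (T1).

Let $n_1=\lceil K'(\theta/r+L/(\epsilon r)^2)\rceil$ for a sufficiently large constant $K'$. Then $\ell_n\le r/2\le1/\epsilon$ for $n\ge n_1$. The middle steps with $n\le2n_1$ cost
$$\sum_{n\le\min\{2n_1,T\}}\ell_n=O\big(\theta L+\sqrt{Ln_1}/\epsilon\big)=O\big(\theta L+L/(\epsilon^2r)\big).$$
If $\nu<\epsilon$, then $r=1$, so $\mu_t=\mu^*$ at all later steps of $G$.

*Late steps.* Suppose $\nu\ge\epsilon$ and $n>2n_1$. Let $I$ consist of the last $\lceil n/2\rceil$ steps up to $t$. For $i\in I$, both $m_i$ and $\mu_t$ are within $r/2$ of $\mu^*$. Hence the band at time $i$ contains both $\mu^*$ and $\mu_t$.

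Subtracting the two instances of (T2) gives $|\mu_t-\mu^*|\sum_{i\in I}f_i\le2\Delta$. Lemma 3.1(a) and (E5) give
$$\sum_{i\in I}f_i\ge\tfrac12\rho(n/2-\epsilon\theta)-KL\ge\rho n/8.$$
The late steps therefore cost $O(L\Delta/\rho)=O(L\theta+L^3/(\epsilon\eta))$.

Summing over the groups gives the bound on the good event. In all cases $|\hat c_t-c_t|\le|y_t-c_t|+KL/\epsilon$. By Lemma 3.1(b) and Cauchy–Schwarz, the failure event adds $O(L/\epsilon)$ to the expectation. □

## 5 LOWER BOUNDS

Fix any $\epsilon$-differentially private algorithm on prefixes of a given length, with overhead $\gamma=g(g+\epsilon)$ and $0<g\le1$. Until Theorem 5.5, it need not be real-time. We may assume that its raw counts are integers, since unbiased random rounding to an adjacent integer preserves the expected distance to every integer.

We identify output distributions with their densities relative to a common measure. Integrals are taken over the entire output.

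### 5.1 Unused privacy budget

Fix a time $t$ and all counts other than $c_t$. Let $P_x$ be the output density when $c_t=x$, and set $P_x=P_0$ for $x<0$. In this section $y$ denotes the raw count $\tilde c_t$, viewed as a function of the output.

Fix an output. For $z\ne y$, let $d_z=|z-y|$, and let $z_i$ be the integer $i$ steps from $z$ in the direction away from $y$. Thus $z_{-1}$ is the neighbor of $z$ toward $y$. Define the *slack*
$$s_z=P_z-qP_{z_{-1}},\qquad s_y=0.$$
Privacy gives $0\le s_z\le(1-q^2)P_z\le2\epsilon P_z$. The geometric mechanism has no slack.

Unrolling the definition gives $P_x=q^{|x-y|}P_y+\sum_zq^{|x-z|}s_z$, where $z$ ranges from $y$ to $x$ inclusive. Consequently, whenever the left side converges absolutely,
$$\sum_xF(x)P_x=P_y\sum_xF(x)q^{|x-y|}+\sum_{z\ne y}s_z\sum_{i\ge0}F(z_i)q^i.\tag{2}$$

Let $\lambda=\epsilon(g+\epsilon)/16\le\epsilon/8$ and $\pi(x)=e^{-\lambda|x-\mu|}$, so that $\sum_x\pi(x)\le3/\lambda$. Fix an integer $\mu\ge1/\epsilon$ so large that $\sum_{x<0}\pi(x)|x|\le\gamma a$. This choice depends only on $\epsilon$ and $\gamma$.

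**Lemma 5.1 (Little slack far from the raw count).** *For every integer $D\ge\max\{1,g/\epsilon\}$,*
$$\sum_z\pi(z)\int s_z\,\mathbf 1\{d_z>D\}\le\frac{1024\,g}{\epsilon D}.$$

*Proof.* Fix $x_0$ and apply (2) to
$$F(x)=(|x_0-y|+\coth\epsilon)\,\mathbf 1\{x=x_0\}-q^{|x-x_0|}.$$
Since $\coth(\epsilon/2)-\coth\epsilon=a$, the left side integrates to the excess error $\int|y-x_0|P_{x_0}-a$. The coefficient of $P_y$ vanishes, because
$$\sum_xq^{|x-x_0|+|x-y|}=q^{|x_0-y|}(|x_0-y|+\coth\epsilon).$$
Summing geometric series, the coefficient of $s_z$ is
$$q^i\Big(d_z+\frac{q^2}{1-q^2}\Big)\ \text{ if }x_0=z_i,\ i\ge0,\qquad\quad-\frac{q^i}{1-q^2}\ \text{ if }x_0=z_{-i},\ i\ge1.$$

Multiply by $\pi(x_0)$ and sum over $x_0$. The negative terms converge absolutely because $\int s_z\le2\epsilon$, so we may rearrange. We have $\pi(z_i)\ge e^{-\lambda i}\pi(z)$ and $\pi(z_{-i})\le e^{\lambda i}\pi(z)$. The total coefficient of $s_z$ is therefore at least $\pi(z)(d_z-B)/(1-qe^{-\lambda})$, where
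$$B=\frac1{1-q^2}\Big(\frac{qe^\lambda(1-qe^{-\lambda})}{1-qe^\lambda}-q^2\Big)=\frac q{1+q}+\frac{e^\lambda-1}{(e^\epsilon-1)(1-qe^\lambda)}.$$
In particular,
$$B\le\frac12+\frac{4\lambda}{\epsilon^2}=\frac34+\frac g{4\epsilon}.$$

The excess error is at most $\gamma a$ for $x_0\ge0$, and at most $\gamma a+|x_0|$ for $x_0<0$. Its weighted sum is at most $6\gamma a/\lambda$. Since $1-qe^{-\lambda}\le2\epsilon$,
$$\sum_z\pi(z)\int(d_z-B)s_z\le\frac{12\gamma}\lambda=\frac{192g}\epsilon.\tag{3}$$

Negative terms occur in (3) only if $B>1$. In that case $g>\epsilon$ and $B\le g/\epsilon$. For a fixed output, $\psi(z)=\pi(z)P_z$ changes by a factor of at most $e^{2\epsilon}$ between neighbors. Hence $\psi(z)\le\epsilon\sum_x\psi(x)$ for every $z$. There are at most $2B$ negative terms, each of size at most $2\epsilon B\psi(z)$. After integration they total at most $4\epsilon^2B^2\cdot3/\lambda\le192g/\epsilon$.

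The positive terms in (3) thus total at most $384g/\epsilon$. Finally, $d_z>D$ implies $d_z\ge2$ and $B\le5d_z/8$, so $d_z-B\ge3D/8$. □

### 5.2 Rigidity of a single count

Lemma 5.1 says nothing about outputs whose raw count is close to the truth. On a stable stream, an algorithm might use the other counts to make such outputs common. The next lemma limits this.

**Lemma 5.2 (The raw count cannot concentrate).** *For every integer $D$ with $\max\{1,g/\epsilon\}\le D\le1/(16\epsilon)$,*
$$\int P_\mu\,\mathbf 1\{|y-\mu|\le2D\}=O\Big(\epsilon D+\frac g{(\epsilon D)^2}\Big).$$

*Proof.* Let $\phi(x)=e^{-|x-\mu|/(100D)}$. Then $\phi\le\pi$. Apply (2) to
$$F(x)=(1+q^2)\phi(x)-q\phi(x-1)-q\phi(x+1).$$
The left side integrates to $(1-q)^2\sum_x\phi(x)\le300\epsilon^2D$. The coefficient of $P_y$ is $(1-q^2)\phi(y)\ge0.86\,\epsilon\phi(y)$. The coefficient of $s_z$ telescopes to $\phi(z)-q\phi(z_{-1})\ge-\phi(z)/(50D)$. Therefore
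$$0.86\,\epsilon\int P_y\phi(y)\le300\epsilon^2D+\frac1{50D}\sum_z\phi(z)\int s_z.$$

Each of the $2D$ indices with $1\le d_z\le D$ satisfies
$$\phi(z)s_z\le2\epsilon\,e^{1/16+1/100}P_y\phi(y).$$
Together they contribute at most $0.1\,\epsilon\int P_y\phi(y)$, which we move to the left. By Lemma 5.1, the other indices contribute $O(g/(\epsilon D^2))$. So $\int P_y\phi(y)=O(\epsilon D+g/(\epsilon D)^2)$. When $|y-\mu|\le2D$, privacy gives $P_\mu\le2P_y\phi(y)$, and the lemma follows. □

**Lemma 5.3 (Rigidity).** *Let $\delta\ge1$ be an integer with $\tau=\epsilon\delta\le1$, and let $\sigma=\mathrm{sign}(y-\mu)$. For both choices of sign,*
$$\int\big|P_{\mu\pm\delta}-(1\pm\tau\sigma)P_\mu\big|=O(\tau^2+\sqrt{g\tau}).$$

*Proof.* Let $\omega=\max\{\tau,\sqrt{g/\tau}\}$. We show that the integral is $O(\tau\omega)$. By privacy the integrand is at most $3\tau P_\mu$, which suffices if $\omega>1/32$.

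Otherwise let $D=\lceil\omega/\epsilon\rceil$. Then $D\ge\max\{\delta,g/\epsilon\}$ and $\omega\le\epsilon D\le2\omega\le1/16$. By Lemma 5.2, the outputs with $|y-\mu|\le2D$ contribute $O(\tau(\omega+g/\omega^2))$. This is $O(\tau\omega)$ because $g/\omega^2\le\tau\le\omega$.

For any other output, all $z$ with $|z-\mu|\le\delta$ lie on one side of $y$ and have $d_z>D$. Unrolling the slack between $\mu$ and $\mu\pm\delta$ gives
$$|P_{\mu\pm\delta}-e^{\pm\tau\sigma}P_\mu|\le e\sum_{|z-\mu|\le\delta}s_z\,\mathbf 1\{d_z>D\}.$$
These $z$ have $\pi(z)\ge e^{-1/8}$. By Lemma 5.1, the right side integrates to $O(g/\omega)=O(\tau\omega)$. Replacing $e^{\pm\tau\sigma}$ by $1\pm\tau\sigma$ adds at most $\tau^2$. □

### 5.3 From one count to a group

The raw counts at different times may be correlated in any way. We control their joint effect by shifting a group both up and down, and using the fact that both resulting distributions have mass one.

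**Theorem 5.4.** *Let $G$ be a set of $n$ times, and fix the counts outside $G$. Let $\delta$ and $\tau$ be as in Lemma 5.3. The inputs that equal $\mu$ on $G$ and $\mu+\delta$ on $G$ give*
$$TV\le2\beta+2\sqrt\beta,\qquad\text{where }\beta=O\big(n(\tau^2+\sqrt{g\tau})\big).$$

*Proof.* For $u\in[0,1]$, let $Q^\pm_u$ be the output density when each count in $G$ is independently $\mu\pm\delta$ with probability $u$, and $\mu$ otherwise. Write $Q=Q^+_0=Q^-_0$. Let $\sigma_t=\mathrm{sign}(\tilde c_t-\mu)$ and $S=\sum_{t\in G}\sigma_t$.

For each output, $Q^\pm_u$ is a polynomial in $u$. Its derivative is $\sum_{t\in G}(A_t-A'_t)$, where $A_t$ and $A'_t$ are the same mixture with $c_t$ fixed to $\mu\pm\delta$ and to $\mu$, respectively. Averaging Lemma 5.3 over the other counts gives
$$\int|A_t-A'_t\mp\tau\sigma_tA'_t|=O(\tau^2+\sqrt{g\tau}).$$
Group privacy gives $\int|A'_t-Q^\pm_u|\le2\tau$. Hence
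$$\frac d{du}Q^\pm_u=\pm\tau S\,Q^\pm_u+\xi^\pm_u,\qquad\int|\xi^\pm_u|\le\beta/2,$$
with $\beta$ as stated. Solving this linear equation for each output,
$$Q^\pm_1=e^{\pm\tau S}Q+\int_0^1e^{\pm\tau S(1-u)}\xi^\pm_u\,du.$$

Let $E=\int_0^1(|\xi^+_u|+|\xi^-_u|)\,du$ and $H=\max\{Q-E,0\}$. Then $\int E\le\beta$ and $1-\beta\le\int H\le1$. We claim that
$$Q^\pm_1\ge e^{\pm\tau S}H-E.\tag{4}$$
If $H=0$, this holds because $Q^\pm_1\ge0$. If $H>0$, it follows from $Q=H+E$ and $Q^\pm_1\ge e^{\pm\tau S}Q-\max\{1,e^{\pm\tau S}\}E$.

Add the two cases of (4) and integrate. Since $e^x+e^{-x}\ge2+x^2$,
$$2\ge2(1-\beta)+\int\tau^2S^2H-2\beta,\qquad\text{so}\qquad\int\tau^2S^2H\le4\beta.$$
Inequality (4) also gives $Q-Q^+_1\le2E+\tau|S|H$. By Cauchy–Schwarz,
$$TV=\int\max\{Q-Q^+_1,0\}\le2\beta+2\sqrt\beta.\qquad\square$$

**Theorem 5.5.** *Consider any real-time $\epsilon$-differentially private algorithm with overhead $\gamma\in[0,1]$.*

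*(a) For every $k\ge1$ and $T\ge k/\eta^2$, some $(k,0)$-stable stream of length $T$ has $\mathbb E\sum_{t\le T}|\hat c_t-c_t|=\Omega(k/(\epsilon\eta))$.*

*(b) $Err=\Omega((1/\eta+\log(1/\epsilon))/\epsilon)$.*

*Proof.* An algorithm with overhead $\gamma$ also has every larger overhead. So we may increase $g$ until $g=\eta^3$.

Take $\delta=\lfloor\eta/\epsilon\rfloor\ge1$. Then $\tau^2+\sqrt{g\tau}\le2\eta^2$. Take $n=\lfloor K_0/\eta^2\rfloor$, where the constant $K_0\le1$ is small enough for Theorem 5.4 to give $TV\le1/2$. If this makes $n=0$, then $\eta=\Omega(1)$, and we use $n=1$, $\delta=\lfloor1/\epsilon\rfloor$ and group privacy instead. In both cases
$$n\le1/\eta^2,\qquad TV\le1-1/e,\qquad n\delta=\Omega(1/(\epsilon\eta)).$$

Begin the stream with $k$ blocks of length $n$. Give each block level $\mu$ or $\mu+\delta$ by an independent fair coin, and continue the last level afterward. Apply the two-point bound to the prefix of length $kn$, one block at a time, conditioning on the other blocks. Each of these $kn$ steps has expected error at least $\delta/(2e)$. This proves (a). The case $k=1$ gives $Err=\Omega(1/(\epsilon\eta))$.

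For the logarithmic term, let $J=\lfloor1/\epsilon\rfloor$ and draw a constant level uniformly from $\{0,\dots,2J-1\}$. For $t\le J$ put $\delta_t=\lfloor1/(\epsilon t)\rfloor$. By group privacy, the two-point bound applies at time $t$ to the levels $x$ and $x+\delta_t$. Summing over $0\le x<J$ shows that the average error at time $t$ is at least $\delta_t/(4e)$. Summing over $t$ gives $Err=\Omega(\log(1/\epsilon)/\epsilon)$. The larger of the two bounds is at least half their sum, which proves (b). □

## 6 RELATED WORK

The closest work is PeGaSus [4], from which we take the division into modules and the deviation measure. Its Theorem 3.6 gives a condition under which averaging over a group improves on the *Perturber* at budget $\epsilon_p$. It does not account for the budget spent to find the group. DAWA [17] also divides its budget between partitioning and measurement, in the offline setting. OptStream [9] improves on PeGaSus empirically. Dwork et al. [7] use private online partitions to count on sparse streams. We know of no earlier tight trade-off between a worst-case guarantee for each count and the error on stable streams.

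Ghosh, Roughgarden and Sundararajan [11] proved that the geometric mechanism is universally optimal for a count, and essentially unique in this respect. Gupte and Sundararajan [12] treated minimax consumers. Section 5 builds on their linear programming view, and the three-term operator in Lemma 5.2 appears in [12]. Those results concern exact optimality for one count. Lemma 5.3 and Theorem 5.4 are quantitative statements about nearly optimal algorithms with many correlated outputs.

Charging privacy according to the realized output was studied by Ligett et al. [18] and Hartmann et al. [14]. Feldman and Zrnic [8] charge each record separately. Theorem 3.2 uses both ideas. Fitzsimons et al. [10] obtain a free extra statistic by splitting a value into two parts that share its sensitivity, which resembles our split of a count at the edge of the band. Koufogiannis, Han and Pappas [16] avoid composition losses when the same query is released again with less noise. What we add is the distribution (1), its error analysis, and the proof that its cost has the optimal order.

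Accepting slightly more than the minimax risk in return for a gain near one point is a classical problem in statistics, studied by Hodges and Lehmann [15] and Bickel [2]. The shift toward the band in Section 3.1 is borrowed from that tradition. There the distribution of the observation is given. Here it is designed, and the gain takes the form of privacy budget.

The binary tree mechanism [3, 6] was recently shown to be optimal for continual counting [1, 13]. Those lower bounds concern prefix sums of arbitrary streams, with no constraint on individual counts.

## 7 CONCLUSION

We determined, up to constant factors, how the accuracy of the raw counts trades off against real-time error on constant streams. For $\epsilon^2\le\gamma\le1$ the dependence on the overhead is $\gamma^{-1/6}$, far better than the dependence obtained by splitting the budget.

Several questions remain. For $k$ constant groups, our bounds differ by a factor of $O(\log^3T)$. The $1/\eta$ lower bound uses large counts and a raw guarantee at every step, so it does not cover streams near zero or guarantees that hold only on average over time. We have not treated approximate privacy, optimized the constants, or run experiments.
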